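# The Price of Speed in Switching to Learn

Claude

*Autonomous unpublished manuscript*

**Abstract.** A network of $n$ agents observes private signals about one of $m$ possible states. Each agent updates by Bayes' rule and occasionally calls a round of communication. We determine how many rounds are needed to keep every belief, at all times, within total variation $\epsilon$ of an observer who sees all signals and learns $\kappa$ times as fast as consensus averaging. For fixed $n$, $1\le\kappa<n$ and a uniform prior, the optimal expected number of rounds, over an infinite horizon and for the worst signal structure, has order
$$\big(\epsilon^{-2}+\epsilon^{-1/\kappa}m^{1-1/\kappa}\big)\log m .$$
Thus the speed of consensus averaging is exactly the highest speed whose cost is logarithmic in $m$. For exact Bayesian learning, $\kappa=n$, we find the optimal order for general priors. It is governed by the Shannon entropy and the Rényi entropy of order $1/n$. One local switching rule attains both bounds. With random thresholds and fixed $\kappa$, the dependence on $n$ becomes polylogarithmic. The exponent $1-1/\kappa$ remains optimal even if agents only have to name the true state on time.

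## I. Introduction

In distributed learning, agents who cannot identify an unknown state alone learn it by combining private signals with information from their neighbors [2]–[4]. The standard algorithms communicate at every step. Shahrampour, Rahimian and Jadbabaie [1] proposed that an agent should act as an isolated Bayesian by default, and communicate only when her signal moves her belief by less than a threshold in total variation. They showed that this preserves the asymptotic rate of consensus averaging. They left open the optimal trade-off between communication and speed, and the design of the threshold.

The savings of their rule are transient. Once beliefs concentrate, no signal moves them much, so every agent eventually communicates at every step. Mitra et al. [5], [6] later proved exponential learning with increasingly sparse communication. Sundaram and Mitra [7] gave an algorithm that learns and stops communicating after an almost surely finite time. These guarantees are asymptotic, and they do not identify the least communication needed to learn by a given time. Moreover, an asymptotic rate can be inflated at no cost by sharpening the reported beliefs [7], [8]. A meaningful trade-off therefore needs a requirement that binds at finite times.

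We ask that all agents stay close, at all times, to an observer who learns at a prescribed speed $\kappa\in[1,n]$. Speed $1$ is that of [1], and speed $n$ is that of the centralized Bayesian posterior. We also study a version about decisions alone, in which agents must irrevocably name the state by the time the observer is confident of it.

For each $n$ and $\kappa$, we determine the cost of the first task up to a constant factor (Theorems 1 and 2). The optimal rule differs from that of [1] in three ways. An agent calls when her evidence *is* informative, the evidence is accumulated since the last round, and informativeness is measured by a divergence of order $\kappa$. That divergence is total variation when $\kappa=1$. The upper bounds do not depend on the horizon or on the strength of the signals. The lower bounds hold for all protocols, including those that know every likelihood and convey information through silence. Theorems 3 and 4 show that the exponent $1-1/\kappa$ also governs large networks, protocols that may fail, and the decision task.

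Several ingredients have precedents. Charging communication to the movement of a belief martingale follows Aaronson [10], and entropy bounds on that movement appear in Neyman [11]. Our potential for $\kappa<n$ adapts the analysis of tempered posteriors [12]. Convex local tests and random alarms come from distributed monitoring [13], [14], and Lemma 3 is related to the Hellinger inequalities of [15]. The exponent $1-1/n$ is known for one-shot $n$-party set disjointness under product distributions [16], and two of our hard instances borrow its rare coincidences. Our upper bounds show that no signal structure, observed over any length of time, forces a larger exponent.

Section II gives the model. Section III presents the informativeness criterion, the switching rules and the theorems. Section IV illustrates them, and Section V concludes. The appendix contains the proofs.

## II. Problem Formulation

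*Notation.* We write $[n]=\{1,\dots,n\}$ and $a_+=\max(a,0)$. Logarithms are natural, $H$ is Shannon entropy, and $\|\cdot\|_{TV}$ is half the $\ell_1$ norm. The letters $c,C$ denote positive constants, which are absolute unless they carry subscripts.

### A. The Model

There are $n\ge2$ agents and a set $\Theta$ of $m\ge2$ states. The true state $\theta$ is drawn from a prior $\nu$ with full support. At each time $t\ge1$, agent $i$ observes a signal $s_{i,t}$ from a finite set, with law $\ell_i(\cdot|\theta)$. Given $\theta$, signals are independent across agents and time. We write $\mathbb P_\theta$ for probability given $\theta$, and $\mathbb P$ for its average over the prior. We assume the following.

- **A1.** All likelihoods are positive.
- **A2.** Any two states give different signal laws to some agent.
- **A3.** The communication graph is undirected and connected.

**Definition 1 (Protocol).** After each signal, every agent decides whether to *call a round*. She may use her own signals, the content of earlier rounds, and private and shared random bits. If anyone calls, the agents exchange arbitrary information. Each agent then reports a belief $\mu_{i,t}$. The total number of rounds over all time is denoted by $N$.

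In our rules, a round sums the agents' log-likelihood vectors and distributes the result. This takes $O(n)$ messages on a spanning tree. If messages travel one hop per step, one can treat blocks of $O(\text{diameter})$ steps as single signals and run each round during the next block. The accuracy guarantees then hold with a delay of $O(\text{diameter})$, and the bounds on $N$ are unchanged.

### B. Belief Updates

Fix a *speed* $\kappa\in[1,n]$ and put $\beta=\kappa/n$. The *reference belief* is
$$\pi_t(x)\propto\nu(x)\prod_{i=1}^n\prod_{r=1}^t\ell_i(s_{i,r}|x)^{\beta},\qquad x\in\Theta. \tag{1}$$
For $\kappa=1$, this is the normalized geometric mean of the agents' beliefs under doubly stochastic averaging [1], [3], [9]. For $\kappa=n$, it is the Bayesian posterior given all signals. By the strong law, $\pi_t$ rejects each false state at $\kappa$ times the rate obtained in [1].

Throughout, $0<\epsilon\le1/100$ and $0\le\delta\le1/10$.

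**Definition 2 (Accuracy).** A protocol is *$(\epsilon,\delta)$-accurate* if, with probability at least $1-\delta$, we have $\|\mu_{i,t}-\pi_t\|_{TV}\le\epsilon$ for all $i$ and $t$.

**Definition 3 (Identification).** Suppose each agent may announce one state, once. A protocol *identifies at speed $\kappa$* if, with probability at least $9/10$, all agents announce $\theta$ no later than the first time that $\pi_t(\theta)\ge0.99$.

Let $\mathcal R_\delta$ be the supremum, over signal structures satisfying A1 and A2, of the infimum of $\mathbb EN$ over $(\epsilon,\delta)$-accurate protocols. Define $\mathcal R_{\rm id}$ likewise for identification. The protocols in these infima may depend on all likelihoods. In our rules, each agent uses only her own.

An *epoch* starts at time $0$ or at a round, and lasts until the next round, if there is one. In an epoch starting at time $s$, all agents following our rules know $\rho=\pi_s$. Agent $i$ privately computes
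$$\mu^B_{i,t}(x)\propto\rho(x)\prod_{r=s+1}^t\ell_i(s_{i,r}|x).$$
With $M_{i,t}=\mu^B_{i,t}/\rho$, equation (1) gives
$$\pi_t\propto\rho\prod_{i=1}^nM_{i,t}^{\kappa/n}. \tag{2}$$

## III. Main Results

### A. Characterizing Informative Evidence

We measure an agent's unshared evidence by the *variation of order $\kappa$*,
$$V_\kappa(\mu,\rho)=\frac12\sum_x\rho(x)\left|\Big(\frac{\mu(x)}{\rho(x)}\Big)^{\kappa}-1\right|.$$
The case $\kappa=1$ is total variation. Larger orders are more sensitive to evidence in favor of unlikely states.

**Example 1 (A Coincidence).** Let $n=\kappa=2$ and let $\rho$ be uniform. Suppose each agent's signals multiply the weight of the same state $x$ by $\sqrt m$. Each private belief moves by less than $m^{-1/2}$ in total variation, yet $\pi_t(x)>1/2$. In contrast, $V_2(\mu^B_{i,t},\rho)\to1/2$ as $m\to\infty$. ∎

**Lemma 1 (Silence Is Safe).** *If $V_\kappa(\mu^B_{i,t},\rho)\le\tau$ for all $i$, then $\|\mu^B_{i,t}-\pi_t\|_{TV}\le3n\tau$ for all $i$.*

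### B. The Switching Rules

**Switching Rule.** *Set $\tau=\epsilon/(3n)$. Agent $i$ calls a round at time $t$ if $V_\kappa(\mu^B_{i,t},\rho)>\tau$. If a round occurs, everyone reports $\pi_t$. Otherwise agent $i$ reports $\mu^B_{i,t}$.*

By Lemma 1, this rule is $(\epsilon,0)$-accurate.

In a large network, most agents can afford a much higher threshold, provided that a random few keep a low one. For $\delta>0$, set
$$\tau=\epsilon/64,\qquad L=C_0\log\frac{mn}{\epsilon\delta},\qquad K=\lceil L/\tau\rceil,$$
where $C_0$ is a sufficiently large absolute constant.

**Randomized Switching Rule.** *At the start of each epoch, draw shared states $\vartheta_0,\dots,\vartheta_K$ independently from $\rho$. Each agent independently draws a threshold $u_i$ such that $u_i-1$ is exponential with mean $n/L$. Let*
$$y_{i,t}(x)=\kappa\log\frac{M_{i,t}(x)}{M_{i,t}(\vartheta_0)}.$$
*Agent $i$ stays silent as long as $(y,u)=(y_{i,t},u_i)$ satisfies both*
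$$\frac1K\sum_{k=1}^K|y(\vartheta_k)|\le\tau u,\qquad\sum_x\rho(x)\big(e^{y(x)-u}-1\big)_+\le\tau. \tag{3}$$
*Everyone reports $\pi_t$ at a round, and $\rho$ between rounds.*

### C. The Cost of Speed

Define
$$\Gamma=\epsilon^{-2}+\epsilon^{-1/\kappa}m^{1-1/\kappa}.$$

**Theorem 1 (Speed versus Communication).** *Let $\nu$ be uniform and $1\le\kappa<n$. For every signal structure and every true state, the Switching Rule satisfies*
$$\mathbb E_\theta N\le\frac{C\kappa^2n^3}{1-\beta}\,\Gamma\log m.$$
*Conversely, $\mathcal R_0\ge c_{n,\kappa}\,\Gamma\log m$.*

At the Bayesian speed, the polynomial term loses its logarithm, and the cost can be determined prior by prior. Define
$$\Gamma_\nu=\frac{H(\nu)}{\epsilon^2}+\sum_x\Big(\frac{\nu(x)}\epsilon\Big)^{1/n}.$$
The sum equals $\epsilon^{-1/n}\exp\{(1-\frac1n)H_{1/n}(\nu)\}$, where $H_{1/n}$ is the Rényi entropy of order $1/n$.

**Theorem 2 (The Cost of Being Bayesian).** *Let $\kappa=n$. For every prior and every signal structure, the Switching Rule satisfies $\mathbb EN\le Cn^5\,\Gamma_\nu$. Conversely, $\mathcal R_0\ge c\,\Gamma_\nu$ whenever $\max_x\nu(x)\le2/3$.*

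Allowing a small probability of failure removes the polynomial dependence on $n$ at any fixed speed. It does not change the exponent of $m$.

**Theorem 3 (Large Networks).** *Let $\nu$ be uniform and $\delta>0$. If $n\ge2\kappa$, the Randomized Switching Rule is $(\epsilon,\delta)$-accurate, and for every $\theta$,*
$$\mathbb E_\theta N\le C\kappa^3\,\Gamma\log^5\frac{mn}{\epsilon\delta}.$$
*Conversely, for all $\kappa\in[1,n]$ and $m\ge1/\epsilon$,*
$$\mathcal R_\delta\ge c\big(\beta\epsilon^{-2}\log m+\epsilon^{-1/\kappa}m^{1-1/\kappa}\big).$$

The last theorem places no requirement on beliefs, so it is unaffected by how they are reported.

**Theorem 4 (Deciding on Time).** *Let $\nu$ be uniform. For all $n\ge2$ and $\kappa\in[1,n]$,*
$$c\,m^{1-1/\kappa}-1\;\le\;\mathcal R_{\rm id}\;\le\;C_\kappa\,m^{1-1/\kappa}\log^5(mn).$$

## IV. Illustrative Cases

For fixed $n$ and $\epsilon$ and a uniform prior, Theorems 1 and 2 give the following orders as $m$ grows.

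| Speed | Optimal expected number of rounds |
|---|---|
| $\kappa=1$, as in [1] | $\log m$ |
| $1<\kappa<n$ | $m^{1-1/\kappa}\log m$ |
| $\kappa=n$, Bayesian | $m^{1-1/n}$ |

For example, with three or more agents, doubling the speed of consensus averaging multiplies the cost by order $\sqrt m$.

Next, take $\kappa=n$ and the prior $\nu(k)\propto(k+s)^{-s}$ on $[m]$, with $s>1$. Its Shannon entropy is bounded in $m$. Nevertheless, by Theorem 2, $\mathcal R_0$ is bounded in $m$ if and only if $n<s$. Adding a single agent can turn a bounded cost into an unbounded one.

## V. Concluding Remarks

For each network size and speed, we determined the order of the communication needed to follow a fully informed observer, and we gave a local rule that attains it. The speed of consensus averaging separates logarithmic from polynomial cost.

Three questions remain. We have not optimized the powers of $n$ and $\kappa$. We count rounds, and the optimal number of bits is a separate problem. Finally, the hard instance for the polynomial term of Theorem 1 has a short horizon, but those for Theorems 2–4 use widely separated signal strengths. Fewer rounds may suffice when failure is allowed and all strengths are comparable.

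## Appendix: Proofs

If $f\ge0$ is nonzero and $\mu\propto f$, then $\|\mu-f\|_1=|\,\|f\|_1-1|\le\|f-\rho\|_1$. Hence
$$\|\mu-\rho\|_{TV}\le\|f-\rho\|_1. \tag{4}$$

***Proof of Lemma 1.*** The product $G=\prod_iM_{i,t}^{\kappa/n}$ is the geometric mean of the numbers $M_{i,t}^\kappa$, so it lies between their minimum and maximum. Thus $|G-1|\le\sum_i|M_{i,t}^\kappa-1|$. By (2) and (4), $\|\pi_t-\rho\|_{TV}\le2n\tau$. Also $|M-1|\le|M^\kappa-1|$, so $\|\mu^B_{i,t}-\rho\|_{TV}\le\tau$. ∎

### A. Three Lemmas

For an epoch with initial belief $\rho$, define
$$w(x)=\frac{\rho(x)}{\tau^2}+\Big(\frac{\rho(x)}\tau\Big)^{1/\kappa}.$$
Sums without an index run over $\Theta$.

**Lemma 2.** *Let $\tau\le1/2$, $\Lambda>0$ and $\mu\propto\rho\Lambda$. If $V_\kappa(\mu,\rho)>\tau$, then $\sum w(\sqrt\Lambda-1)^2>1/(100\kappa^2)$.*

*Proof.* Put $d=|\sqrt\Lambda-1|$ and suppose $\sum wd^2\le1/(100\kappa^2)$. Then
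$$\sum\rho d\le\Big(\sum\rho d^2\Big)^{1/2}\le\frac{\tau}{10\kappa}.$$
We use the inequality $|(1+v)^p-1|\le2p|v|$, valid for $p\ge1$ and $p|v|\le1$.

Where $d\le1/(2\kappa)$, it gives $|\Lambda^\kappa-1|\le4\kappa d$. Elsewhere, $|\Lambda^\kappa-1|\le(1+d)^{2\kappa}\le(3\kappa d)^{2\kappa}$. Since $\sum a^\kappa\le(\sum a)^\kappa$ for nonnegative terms,
$$\sum\rho|\Lambda^\kappa-1|\le0.4\tau+\tau\Big(9\kappa^2\sum(\rho/\tau)^{1/\kappa}d^2\Big)^\kappa\le0.49\tau.$$
The normalizer $z=\sum\rho\Lambda$ satisfies $|z-1|\le\sum\rho(2d+d^2)\le0.3\tau/\kappa$, so $|z^\kappa-1|\le0.6\tau$. Therefore
$$2V_\kappa(\mu,\rho)=z^{-\kappa}\sum\rho|\Lambda^\kappa-z^\kappa|\le\frac{1.09\tau}{1-0.6\tau}\le2\tau.\qquad∎$$

When studying one epoch, we condition on the history at its start and measure time from there. Its length is $T\le\infty$. For a fixed state $\theta$, let
$$\Lambda_{i,t}(x)=\prod_{r=1}^t\frac{\ell_i(s_{i,r}|x)}{\ell_i(s_{i,r}|\theta)},\qquad W_t(x)=\prod_{i=1}^n\Lambda_{i,t}(x).$$
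Under $\mathbb P_\theta$, these are martingales of mean one in the filtration of all signals and random draws. Note that $\mu^B_{i,t}\propto\rho\Lambda_{i,t}$ for any choice of $\theta$.

**Lemma 3.** *Let $S$ be a bounded stopping time and $f_x(\alpha)=1-\mathbb E_\theta W_S(x)^\alpha$. Then*
$$f_x(\alpha')\ge(1-\alpha')f_x(\alpha)\qquad(0\le\alpha\le\alpha'\le1), \tag{5}$$
$$\sum_{i=1}^n\mathbb E_\theta\Big(\sqrt{\Lambda_{i,S}(x)}-1\Big)^2\le4nf_x(\alpha)\qquad(1/n\le\alpha\le1/2). \tag{6}$$

*Proof.* The function $f_x$ is concave and nonnegative on $[0,1]$, with $f_x(1)=0$. This gives (5). By optional stopping, the left side of (6) equals $2n\big(1-\mathbb E_\theta\frac1n\sum_i\sqrt{\Lambda_{i,S}}\big)$. By the arithmetic–geometric mean inequality, this is at most $2nf_x(1/(2n))$. Now apply (5). ∎

For the $k$-th epoch, define
$$\Delta_k=\sup_{t}\sum_xw(x)\Big(1-\mathbb E_\theta W_{T\wedge t}(x)^{1/n}\Big),$$
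and set $\Delta_k=0$ if that epoch never starts. The expression is nondecreasing in $t$, because $W^{1/n}$ is a supermartingale.

**Lemma 4.** *If $\nu$ is uniform and $\beta<1$, then under either rule,*
$$\mathbb E_\theta\sum_k\Delta_k\le B:=\Big(\frac1{(1-\beta)\tau^2}+\tau^{-1/\kappa}m^{1-1/\kappa}\Big)\log m.$$

*Proof.* Stop the process at a finite horizon, truncating the last epoch. For $r\in\{1,1/\kappa\}$, let $Y=\sum_x(\pi(x)/\pi(\theta))^r$, evaluated at the current reference belief. Initially $Y=m$, and always $Y\ge1$.

An epoch multiplies $Y$ by $\sum\rho^rW_T^{r\beta}/\sum\rho^r$. Since $\log v\le v-1$ and $\sum\rho^r\le m^{1-r}$, it decreases $\log Y$ in conditional expectation by at least $m^{r-1}\sum\rho(x)^rf_x(r\beta)$. Telescoping gives
$$\mathbb E_\theta\sum_{\text{epochs}}\sum_x\rho(x)^rf_x(r\beta)\le m^{1-r}\log m.$$
For $r=1/\kappa$ we have $r\beta=1/n$. For $r=1$, use $f_x(\beta)\ge(1-\beta)f_x(1/n)$. Combine the two bounds with the coefficients in $w$, and remove the horizon by monotone convergence. ∎

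### B. Upper Bounds

***Proof of the upper bound in Theorem 1.*** If the epoch ends by time $t$, Lemma 2 gives
$$\sum_i\sum w\big(\sqrt{\Lambda_{i,T\wedge t}}-1\big)^2>\frac1{100\kappa^2}.$$
By Markov's inequality and (6), the $k$-th epoch ends with conditional probability at most $400\kappa^2n\Delta_k$. Hence $\mathbb E_\theta N\le400\kappa^2nB$. Substitute $\tau=\epsilon/(3n)$. ∎

***Proof of the upper bound in Theorem 2.*** Again stop at a finite horizon, and consider one epoch. Let $\mathcal A$ be the event that it ends in a round. Since $\pi$ is now the true posterior, $Z_x=\pi_T(x)/\rho(x)$ is the density of $\mathbb P_x$ with respect to $\mathbb P$ on the signals of the epoch. Put
$$\eta_x^2=\mathbb E\big(\sqrt{Z_x}-1\big)^2.$$

The agents' signals are dependent under $\mathbb P$, so we pass to a state $x_0$ that minimizes $\eta_x$. Take $x_0$ in the role of $\theta$. Then $W_T(x)=Z_x/Z_{x_0}$, and
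$$2f_x(1/2)=\mathbb E\big(\sqrt{Z_x}-\sqrt{Z_{x_0}}\big)^2\le(\eta_x+\eta_{x_0})^2\le4\eta_x^2.$$
Lemma 2 and (6) with $\alpha=1/2$ give $\mathbb P_{x_0}(\mathcal A)\le800n^3\sum w\eta^2$.

To return to $\mathbb P$, use $1\le2z+2(\sqrt z-1)^2$ and $\eta_{x_0}^2\le\sum\rho\eta^2\le\sum w\eta^2$. These give
$$\mathbb P(\mathcal A)\le2\mathbb P_{x_0}(\mathcal A)+2\eta_{x_0}^2\le Cn^3\sum w\eta^2. \tag{7}$$

Two potentials control the right side. Relative entropy dominates squared Hellinger distance, so
$$H(\rho)-\mathbb EH(\pi_T)=\mathbb ED_{KL}(\pi_T\|\rho)\ge\sum\rho\eta^2.$$
Also $z^{1/n}\le1-\frac2n+\frac2n\sqrt z$ and $\mathbb E\sqrt{Z_x}=1-\eta_x^2/2$, so
$$\sum\rho^{1/n}-\mathbb E\sum\pi_T^{1/n}\ge\frac1n\sum\rho^{1/n}\eta^2.$$
Sum (7) over epochs, telescope, and remove the horizon. We obtain
$$\mathbb EN\le Cn^3\Big(\frac{H(\nu)}{\tau^2}+n\sum(\nu/\tau)^{1/n}\Big)\le Cn^5\Gamma_\nu.\qquad∎$$

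***Proof of the upper bound in Theorem 3.***

*Step 1: an epoch contains an inaccurate report with probability at most $2e^{-L}$.* Condition on all future signals and on $\vartheta_0$. Let $t$ be the first time with $\|\pi_t-\rho\|_{TV}>\epsilon$. If there is none, there is nothing to prove. Otherwise, an inaccurate report requires (3) to hold for all agents at time $t$.

Let $g(y)$ be the least $u\ge1$ satisfying (3). The constraints are jointly convex and relax as $u$ grows, so $g$ is convex. Put $\bar y=\frac1n\sum_iy_{i,t}$. Given the shared draws, all agents satisfy (3) with probability
$$\exp\Big(-\frac Ln\sum_i(g(y_{i,t})-1)\Big)\le e^{-L(g(\bar y)-1)}.$$
It therefore suffices to show that $g(\bar y)\le2$ has probability at most $e^{-L}$.

We have $\pi_t\propto\rho e^{\bar y}$, so (4) gives $\sum\rho|e^{\bar y}-1|>64\tau$. The second constraint in (3) does not involve $\vartheta_1,\dots,\vartheta_K$, and we may assume it holds at $(\bar y,2)$. The inequality
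$$|e^v-1|\le8(e^{v-2}-1)_++7\min(1,|v|)$$
then gives $\sum\rho\min(1,|\bar y|)>8\tau$. The first constraint requires the corresponding sample mean to be at most $2\tau$. By the multiplicative Chernoff bound, this has probability at most $e^{-9K\tau/4}\le e^{-L}$.

*Step 2: calls are unlikely before information has accumulated.* Let
$$j_t(x)=1-\mathbb E_\theta W_t(x)^{1/n},\qquad a=\frac{c}{\kappa^3L^2\log^2(2n)}.$$
We claim that, for a small enough $c$ and any fixed $t$,
$$\sum wj_t\le a\quad\Longrightarrow\quad\mathbb P_\theta(T\le t)\le1/4. \tag{8}$$
Put $X_i(x)=\max_{r\le t}|\log\Lambda_{i,r}(x)|$ and $A(x)=\frac1n\sum_iX_i(x)$. We first show that
$$\mathbb E_\theta\min(1,A(x))\le C\log(2n)\sqrt{j_t(x)}. \tag{9}$$

We may assume $j:=j_t(x)\le1/2$. The function $\psi(z)=1-\frac1n+\frac zn-z^{1/n}$ is convex and nonnegative, with $\psi(1)=0$. Integrating
$$\frac d{dv}\psi(e^v)=\frac1ne^{v/n}\big(e^{(1-1/n)v}-1\big)$$
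shows that $\psi(e^{\pm v})\ge c\min(v,v^2)/n$ for $0\le v\le n$. By independence, $\prod_i(1-\mathbb E_\theta\psi(\Lambda_{i,t}))=1-j$, so $\sum_i\mathbb E_\theta\psi(\Lambda_{i,t})\le2j$. Doob's inequality now gives
$$\frac1n\sum_i\mathbb P_\theta(X_i>v)\le\min\Big(1,\frac{Cj}{\min(v,v^2)}\Big),\qquad0<v\le n.$$
Since $\min(1,A)\le\frac1n\sum_i\min(n,X_i)$, integration over $[0,n]$ proves (9).

Call agent $i$ *sensitive* if
$$u_i<\frac{2\kappa}\tau\Big(X_i(\vartheta_0)+\frac1K\sum_{k=1}^KX_i(\vartheta_k)\Big).$$
The density of $u_i$ is at most $L/n$, and $L/\tau\le K$. Given the signals and shared draws, the probability that some agent is sensitive is therefore at most
$$2\kappa\Big(K\min(1,A(\vartheta_0))+\sum_{k=1}^K\min(1,A(\vartheta_k))\Big).$$
By (9) and $\sum\rho\sqrt{j_t}\le\tau\sqrt a$, its expectation is at most $C\kappa L\log(2n)\sqrt a\le1/8$.

Suppose agent $i$ is not sensitive and calls at a time $r\le t$. Her first constraint holds, so the second fails. Also $y_{i,r}\le\kappa\log\Lambda_{i,r}+u_i/2$. With $\mathcal B=\{x:\Lambda_{i,r}(x)>e^{1/(2\kappa)}\}$, it follows that $\sum_{\mathcal B}\rho\Lambda_{i,r}^\kappa>\tau e^{u_i/2}$. Hence
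$$\sum_{\mathcal B}(\rho/\tau)^{1/\kappa}\Lambda_{i,r}>e^{u_i/(2\kappa)}.$$
On $\mathcal B$ we have $(\sqrt\Lambda-1)^2\ge\Lambda/(25\kappa^2)$. So the submartingale $\sum w(\sqrt{\Lambda_{i,r}}-1)^2$ exceeds $e^{u_i/(2\kappa)}/(25\kappa^2)$.

Apply Doob's inequality given $u_i$, use $\mathbb Ee^{-u_i/(2\kappa)}\le2\kappa L/n$, and sum over $i$ by (6). The total probability of such calls is at most $200\kappa^3La\le1/8$. This proves (8).

*Step 3: counting rounds.* Let $t^*$ be the first $t$ with $\sum wj_t>a$. If there is none, (8) shows that the epoch ends with probability at most $1/4$.

Otherwise, for $t<t^*$, Cauchy–Schwarz and $\mathbb E_\theta W_t^{2/n}\le1$ give $\mathbb E_\theta[W_t^{1/n};T\le t]\le1/2$. Write $j_t=1-\gamma^t$, where $\gamma=\mathbb E_\theta W_1^{1/n}$. For each state,
$$\begin{aligned}1-\mathbb E_\theta W_{T\wedge t^*}^{1/n}&=(1-\gamma)\sum_{t<t^*}\mathbb E_\theta[W_t^{1/n};T>t]\\&\ge\sum_{t<t^*}(j_{t+1}-j_t)\big(\tfrac12-j_t\big)_+\\&\ge\int_0^{j_{t^*}}\big(\tfrac12-v\big)_+dv\;\ge\;\frac{j_{t^*}}8.\end{aligned}$$
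Thus $\Delta_k\ge a/8$. In both cases, the epoch ends with probability at most $1/4+8\Delta_k/a$. Summing over the first $l$ epochs and using Lemma 4,
$$\mathbb E_\theta(N\wedge l)\le\tfrac14\big(1+\mathbb E_\theta(N\wedge l)\big)+8B/a.$$
Since $\beta\le1/2$, this gives $\mathbb E_\theta N\le C\kappa^3L^2\log^2(2n)\,\Gamma\log m$.

Finally, by Step 1, the probability of any inaccurate report is at most $2e^{-L}(1+\mathbb E_\theta N)$. This is at most $\delta$ when $C_0$ is large. ∎

### C. Lower Bounds

We use three signal structures, each up to a finite horizon. They need not satisfy A1 or A2, for the following reason.

Mix each likelihood, with a small weight $\xi$, with a positive law that differs across states. For small $\xi$, the result satisfies A1 and A2. Take a nearly optimal protocol for it, and run that protocol on the unmixed signals up to the horizon. There are finitely many histories. As $\xi\to0$, their probabilities converge, and so does the reference belief on each possible history.

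Put $\bar\epsilon=2\epsilon$, and say that a protocol *fails* when some report is farther than $\bar\epsilon$ from $\pi_t$. We obtain a protocol with $\mathbb EN\le\mathcal R_\delta+o(1)$ that fails with probability at most $\bar\delta$. We may take $\bar\delta=1/8$ in general. If $\delta=0$, we may take $\bar\delta=0$, since every history is possible after mixing.

Each instance has a parameter $\lambda$. Below, $o(1)$ refers to $\lambda\to0$, uniformly over protocols.

**Instance 1: one informed agent.** Assume $\max\nu\le2/3$. Split $\Theta$ recursively into a binary tree whose leaves are states. Where possible, make a node *balanced*, meaning that each child has at least a third of its mass. Otherwise one state has more than two thirds of the mass, and we split it off. Let $b_d$ be the total mass of balanced nodes at level $d\in[D]$, where the root is at level 1 and $D$ is the last level with a split.

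Unbalanced nodes form chains that start at children of balanced nodes. Along a chain, mass falls by a factor of at least 3 at each step. So unbalanced nodes have total mass at most $\frac32\sum_d b_d$. The chain rule bounds $H(\nu)$ by $\log2$ times the total mass of internal nodes, and therefore $\sum_d b_d\ge H(\nu)/2$. For the uniform prior we split as evenly as possible, so $b_d=1$ for $d\le\lfloor\log_2m\rfloor$.

Only agent 1 is informed. At each step she receives a signal of type $j\in[2D]$ with probability $\lambda^j$, and otherwise a blank. Types are independent of the state.

- Type $2d$ reveals the $d$-th bit of the path to $\theta$, padded with zeros.
- Type $2d-1$ reports that bit through a binary symmetric channel with log-likelihood ratios $\pm\sigma/\beta$, where $\sigma=20\bar\epsilon\le0.4$.

Let $J=\lceil\beta/(16\sigma^2)\rceil$, and take the horizon $\lceil\lambda^{-2D}\rceil$. With probability $1-o(1)$, the following holds for every $d$. All even types below $2d-1$ appear before any type at least $2d-1$. Moreover, $J$ signals of type $2d-1$ appear before any higher type and before the horizon.

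During these $J$ signals, $\pi_t$ is supported on the level-$d$ node containing $\theta$, if there is one. Given $\theta$, the log-odds of its children form a random walk with steps $\pm\sigma$ and drift of size at most $\sigma^2/(2\beta)$. Over $J-1$ steps, the total drift is at most $1/32$ and the variance is at most $1/16$.

If the node is balanced, the walk starts in $[-\log2,\log2]$. By Kolmogorov's inequality, with probability at least $3/4$ it stays in $[-2,2]$ for all $J$ steps. The logistic function has slope above $1/10$ there, so each step moves $\pi_t$ by more than $2\bar\epsilon$ in total variation. Call any such move *large*.

Now fix the past and the random bits. A blank leaves $\pi_t$ unchanged, and without a round, agent 2's report cannot depend on agent 1's signal. So either the blank causes a round or a failure, or every large move does. The blank has probability at least $1/2$, so in both cases a round or failure is at least as likely as a large move. Summing up to the first failure gives
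$$\mathbb EN+\bar\delta\ge J\sum_d\big(\tfrac34b_d-\bar\delta-o(1)\big)_+.$$
Consequently,
$$\mathcal R_0\ge\frac{c\beta H(\nu)}{\epsilon^2},\qquad\text{and}\qquad\mathcal R_\delta\ge\tfrac12J\lfloor\log_2m\rfloor\ \text{ for uniform }\nu. \tag{10}$$

**Instance 2: states tested one at a time.** Let $\mathcal T=\{x_1,\dots,x_p\}$ satisfy $\nu(\mathcal T)\le1/2$ and $\nu(x_k)\le\bar\epsilon$. Every signal of every agent consists of $p$ independent bits. Bit $k$ is never on if $\theta=x_k$, and otherwise is on with probability $\lambda^k$. Set
$$q_k=\Big(\frac{\nu(x_k)}{4\bar\epsilon}\Big)^{1/\kappa},\qquad t_k=\lceil\lambda^{-k}\log(1/q_k)\rceil,\qquad t_0=0.$$
The horizon is $t_p$. Since $(n-1)/\kappa\ge1/2$, we have $q_k^{n-1}\le1/2$.

Under $\mathbb P_{x_k}$, with probability $1-o(1)$, all $x_j$ with $j<k$ are excluded by time $t_k$. Normalize the weights in (1) so that states outside $\mathcal T$ keep their prior weights. At time $t_k$, the weight of $x_k$ tends to $\nu(x_k)q_k^{-\kappa}=4\bar\epsilon$. Each $x_j$ with $j>k$ has weight at most $\nu(x_j)+o(1)$. Hence $\pi_{t_k}(x_k)>2\bar\epsilon$ with probability $1-o(1)$.

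Let $\omega$ consist of the random bits and the signals under a state outside $\mathcal T$. Obtain $\omega^k$ by switching off every bit with index $k$. Then $\omega^k$ has law $\mathbb P_{x_k}$ and is independent of the erased bits. Define the following.

- $G_k$ is the event that, on $\omega^k$, there is no failure and $\pi_{t_k}(x_k)>2\bar\epsilon$. Its probability is at least $1-e_k-o(1)$, where $e_k=\mathbb P_{x_k}(\text{failure})$.
- $I$ is the lowest-indexed caller of the first round in $(t_{k-1},t_k]$ on $\omega^k$. If there is no such round, $I=1$.
- $F_k$ is the event that, on $\omega$, bit $k$ is off for everyone through $t_{k-1}$, is off for agent $I$ through $t_k$, and comes on for some other agent by $t_k$.

Given $\omega^k$, the probability of $F_k$ tends to $q_k(1-q_k^{n-1})\ge q_k/2$.

On $G_k\cap F_k$, the two executions agree through $t_{k-1}$, so $\omega$ has no failure by then. Suppose $\omega$ has no round in $(t_{k-1},t_k]$. Then $\omega^k$ has none either, since its first caller $I$ would have the same view on $\omega$ and would call there too.

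Thus $I=1$, and agent 1 makes the same report at $t_k$ in both executions. That report gives $x_k$ mass above $\bar\epsilon$, whereas $\pi_{t_k}(x_k)=0$ on $\omega$. So on $G_k\cap F_k$, the interval contains a round or the *first* failure of $\omega$. The intervals are disjoint, and $\nu(\mathcal T)\le1/2$. Hence
$$\mathbb EN+\bar\delta\ge\frac14\sum_k(1-e_k)q_k-o(1). \tag{11}$$

***Proof of the lower bound in Theorem 2.*** The states with $\nu(x)\le\bar\epsilon$ can be greedily partitioned into three sets of mass at most $1/2$. Apply (11), with $\bar\delta=e_k=0$, to the set with the largest $\sum_k q_k$. This gives
$$\mathcal R_0\ge c\sum_{x:\,\nu(x)\le\bar\epsilon}(\nu(x)/\epsilon)^{1/n}.$$
The other states contribute at most $1/\epsilon\le H(\nu)/\epsilon^2$ to the sum in $\Gamma_\nu$, because $H(\nu)\ge\log(3/2)$. Combine with (10). ∎

***Proof of the lower bound in Theorem 3.*** Take $p=\lfloor m/2\rfloor$ in (11). Since $\sum_ke_k\le m/8$, we have $\sum_k(1-e_k)\ge m/5$. Thus
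$$\mathcal R_\delta+\tfrac18\ge\tfrac1{20}\,m(8\epsilon m)^{-1/\kappa}.$$
The second bound in (10) supplies the other term. It also gives $\mathcal R_\delta\ge1/2$, which absorbs the additive constant. ∎

***Proof of the lower bound in Theorem 1.*** By (10), it remains to prove $\mathcal R_0\ge c_{n,\kappa}\epsilon^{-1/\kappa}m^{1-1/\kappa}\log m$. We may assume $m\ge100\bar\epsilon^{-2}$, since otherwise $\Gamma\le C\epsilon^{-2}$.

**Instance 3: simultaneous hints.** Fix a set $\mathcal T$ of $\lfloor m/2\rfloor$ states. Let
$$q=(60\bar\epsilon m)^{-1/\kappa}\le m^{-1/(2\kappa)},$$
and define $\lambda'$ by $(1-\lambda')^{n-\kappa}=(1-\lambda)^\kappa$. Every signal has one independent bit for each state.

- For $x\in\mathcal T$, bit $x$ is on with probability $\lambda$ if $\theta=x$, and $\lambda q$ otherwise.
- For $x\notin\mathcal T$, bit $x$ is never on if $\theta=x$, and otherwise is on with probability $\lambda'$.

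Then $\pi_t(x)\propto Z_t(x)$, where $Z_t(x)$ is the likelihood ratio of all observed bits with index $x$, for $\theta=x$ against $\theta\ne x$, raised to the power $\beta$.

Fix $\theta\notin\mathcal T$. Call $x\in\mathcal T$ *fresh* if its bit has never been on. A fresh state has weight $z_t=\big(\frac{1-\lambda}{1-\lambda q}\big)^{\kappa t}$. Multiplying expectations over agents and time gives, for $\lambda\le1/2$,
$$\frac{\mathbb E_\theta Z_t(x)}{z_t}\le\begin{cases}\exp(2n\lambda tq^{1-\beta}),&x\in\mathcal T,\\1,&x\notin\mathcal T,\ x\ne\theta,\\\exp\big(2\kappa\lambda t/(1-\beta)\big),&x=\theta.\end{cases}$$
Take the horizon
$$h=\Big\lfloor\frac{(1-\beta)\log m}{20n\kappa\lambda}\Big\rfloor.$$
Since $q^{1-\beta}\log m\le2\kappa/(1-\beta)$, we have $n\lambda hq^{1-\beta}\le1/10$. So for $t<h$, $\mathbb E_\theta\sum Z_t\le3mz_t$, and each $x\in\mathcal T$ is fresh with probability at least $9/10$.

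By Markov's inequality, with probability at least $1/2$, both $\sum Z_t\le12mz_t$ and at least half of $\mathcal T$ is fresh. On such a history, every fresh state satisfies
$$\frac1{12m}\le\pi_t(x)\le\frac5m.$$

Fix such a history, a fresh $x$, and the random bits. A *hint* is the signal with only bit $x$ on, and a *blank* has no bit on. If all agents next receive the hint, then
$$\pi_{t+1}(x)\ge\frac{5\bar\epsilon}{1+5\bar\epsilon}-o(1)>4\bar\epsilon.$$
If only agent 1 receives it and the others receive blanks, then, since $\bar\epsilon m\ge5000$,
$$\pi_{t+1}(x)\le(1+o(1))\frac5m\sqrt{60\bar\epsilon m}<\bar\epsilon.$$

At least one of the $n$ profiles with a single hint and otherwise blanks must cause a round. If none did, no agent would call on receiving the hint. Both profiles above would then be silent, agent 1 would make the same report in both, and the protocol would fail.

Each single-hint profile has probability $(1-o(1))\lambda q$, and different fresh states give different profiles. So each step has a round with probability at least $cm\lambda q$. Summing over $h$ steps and averaging over $\theta$ gives $\mathbb EN\ge c_{n,\kappa}\,mq\log m$, as required. ∎

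### D. Identification

***Proof of Theorem 4.*** For the upper bound, take $\epsilon=\delta=1/100$. Use the randomized rule if $n\ge2\kappa$, and the deterministic rule for the finitely many remaining $n$. An agent also calls if the belief she would report in silence gives some state mass at least $0.98$. At the first round with $\max\pi_t\ge0.97$, all agents announce the maximizer $\hat x$ and stop.

This adds at most one round. Under the deterministic rule, an added round leads to an announcement by Lemma 1. Under the randomized rule, the silent report $\rho$ has maximum below $0.97$, so no round is added. When the underlying rule is accurate, the announcement occurs by the first time that $\pi_t(\theta)\ge0.99$.

The true posterior is proportional to $\pi_t^{1/\beta}$, so it gives $\hat x$ mass at least $\pi_t(\hat x)\ge0.97$. A wrong announcement therefore has probability at most $0.03$, and the protocol succeeds with probability at least $0.96$. Theorems 1–3 bound its cost.

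For the lower bound, use Instance 2 with $p=\lfloor m/2\rfloor$ and $q_k=(1000m)^{-1/\kappa}$. The same computation gives $\pi_{t_k}(x_k)>0.995$ with $\mathbb P_{x_k}$-probability $1-o(1)$. This margin over $0.99$ survives the mixing that enforces A1 and A2.

Redefine $G_k$ as the event that agent 1 announces $x_k$ by time $t_k$ on $\omega^k$. Definition 3 gives
$$\sum_k\mathbb P(G_k)\ge p-m/10-o(1)\ge m/5.$$
As before, on $G_k\cap F_k$, either $\omega$ has a round in $(t_{k-1},t_k]$, or agent 1 has the same view in both executions and announces $x_k$ on $\omega$. The latter can happen for at most one $k$. Hence $\mathbb EN+1\ge c\,m^{1-1/\kappa}$. ∎

## References

[1] S. Shahrampour, M. A. Rahimian, and A. Jadbabaie, "Switching to learn," in *American Control Conference*, 2015.

[2] A. Jadbabaie, P. Molavi, A. Sandroni, and A. Tahbaz-Salehi, "Non-Bayesian social learning," *Games and Economic Behavior*, vol. 76, no. 1, 2012.

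[3] S. Shahrampour, A. Rakhlin, and A. Jadbabaie, "Distributed detection: Finite-time analysis and impact of network topology," arXiv:1409.8606, 2014.

[4] A. Nedić, A. Olshevsky, and C. A. Uribe, "Fast convergence rates for distributed non-Bayesian learning," arXiv:1508.05161, 2015.

[5] A. Mitra, J. A. Richards, and S. Sundaram, "A communication-efficient algorithm for exponentially fast non-Bayesian learning in networks," arXiv:1909.01505, 2019.

[6] A. Mitra, J. A. Richards, S. Bagchi, and S. Sundaram, "Distributed inference with sparse and quantized communication," arXiv:2004.01302, 2020.

[7] S. Sundaram and A. Mitra, "Distributed hypothesis testing and social learning in finite time with a finite amount of communication," arXiv:2004.01306, 2020.

[8] F. Scala, M. Carpentiero, V. Matta, and A. H. Sayed, "Performance evaluation of social learning," arXiv:2606.09176, 2026.

[9] B. Wu and C. A. Uribe, "Frequentist guarantees of distributed (non)-Bayesian inference," arXiv:2311.08214, 2023.

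[10] S. Aaronson, "The complexity of agreement," in *ACM Symposium on Theory of Computing*, 2005.

[11] A. Neyman, "The maximal variation of martingales of probabilities and repeated games with incomplete information," *Journal of Theoretical Probability*, vol. 26, 2013.

[12] T. Zhang, "From ε-entropy to KL-entropy: Analysis of minimum information complexity density estimation," *Annals of Statistics*, vol. 34, no. 5, 2006.

[13] I. Sharfman, A. Schuster, and D. Keren, "A geometric approach to monitoring threshold functions over distributed data streams," *ACM Transactions on Database Systems*, vol. 32, no. 4, 2007.

[14] G. Cormode, S. Muthukrishnan, and K. Yi, "Algorithms for distributed functional monitoring," *ACM Transactions on Algorithms*, vol. 7, no. 2, 2011.

[15] Z. Bar-Yossef, T. S. Jayram, R. Kumar, and D. Sivakumar, "An information statistics approach to data stream and communication complexity," *Journal of Computer and System Sciences*, vol. 68, no. 4, 2004.

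[16] N. Dershowitz, R. Oshman, and T. Roth, "The communication complexity of multiparty set disjointness under product distributions," in *ACM Symposium on Theory of Computing*, 2021.
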